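\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\begin{document}
\title{The Capacity of a Nonlinear Optical Fiber at Unlimited Power:
anomalous dispersion and a parabolic transparency window}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study an optical fiber with Kerr nonlinearity, anomalous dispersion,
distributed white noise, and an absorption that grows quadratically away from
the center of the transparency window. We prove that the mean output power of
this channel obeys a bound that does not depend on the input waveform. As a
consequence its capacity, in bits per second, is finite even when neither the
launch power nor the bandwidth is restricted and the receiver is noiseless.
For a fixed bandwidth $W$ and small noise power $P_N$ we also find this limit
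to the leading order. It equals $W\log[1/(\gamma d P_N)]$, where $\gamma$ is
the Kerr coefficient and $d$ is the length of the fiber.
\end{abstract}

\section{Introduction}

A linear channel of bandwidth $W$, with signal power $P_0$ and Gaussian noise
of power $P_N$, has the capacity \cite{Shannon}
\begin{equation}
C=W\log\left(1+P_0/P_N\right).
\label{eq:Shannon}
\end{equation}
Any bit rate is therefore available to a transmitter with enough power.
Whether the same holds for an optical fiber is a basic question of optical
communication theory.

Narimanov and Mitra \cite{NM} calculated the leading corrections to
(\ref{eq:Shannon}) in the Kerr coefficient. They found two, one from the
leakage of power out of the band and one from the mixing of signal with noise,
and proposed that these effects set the ultimate bit rate of a fiber. They
also noted that the band itself is limited by the growth of absorption away
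from the transparency window.

Later work has not established such a limit. The achievable rates of
\cite{MS,Essiambre} peak at a finite power, but they are only lower bounds,
and Secondini and Forestieri \cite{SF} stress that they do not demonstrate a
true ``nonlinear Shannon limit''. Kramer, Yousefi and Kschischang \cite{KYK}
proved that (\ref{eq:Shannon}) is an upper bound for the discretized
propagation equation, and suggested frequency-dependent loss as a next step.
For a fiber without dispersion, Kramer \cite{Kramer} used spectral broadening
to show that the in-band power grows at most as $P_0^{1/2+o(1)}$. Both bounds
diverge with $P_0$. Yousefi \cite{Yousefi} argued for saturation from a
split-step model with a fixed step. When the step tends to zero, however, the
capacity of that sampled model is unbounded \cite{SY}.

In the present paper we put the transparency window into the propagation
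equation, by expanding the absorption to the same second order in frequency as
the wavenumber. We keep time and distance continuous and make no expansion in
the nonlinearity. For anomalous dispersion and distributed white noise we
prove that the mean output power is bounded uniformly over {\it all} inputs,
and that the capacity is finite with no constraint on the transmitter or the
receiver. For a fixed bandwidth and weak noise, our upper and lower bounds
agree to the leading order. To our knowledge this is the first proof that a
dispersive Kerr fiber model with an unconstrained input waveform has a finite
capacity. Normal dispersion, band-limited noise and frequency-independent
absorption are not covered.

The mechanism is the modulational instability \cite{Agrawal}. Bretherton and
Spiegel \cite{BS} observed numerically that it can saturate a wave in an
equation without nonlinear damping. Bounds independent of the initial data are
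known for stochastic equations {\it with} such damping \cite{MW}. Our equation
has none, and without noise it has no such bound. In this respect the result
resembles the noise-induced stabilization of ordinary differential equations
\cite{HM}.

\section{The Fiber as an Information Channel}

We take the signals to be periodic in time, with a period $T$ that is sent to
infinity at the end. Fourier coefficients $x_\omega$ refer to the orthonormal
basis $T^{-1/2}e^{i\omega t}$, $\omega\in 2\pi\mathbb Z/T$. The input $x(t)$
is a continuous waveform with frequencies in the band $|\omega|\le\pi W$. The
output $y$ consists of the Fourier coefficients, in the same band, of the
field at the end of the fiber. We allow $W=\infty$, in which case the input is
any continuous waveform and the receiver knows the output field exactly.

The capacity is the largest mutual information per unit time,
\begin{equation}
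C(W)=\limsup_{T\to\infty}\ \frac1T\,\sup_{p_x} I(x;y).
\label{eq:C}
\end{equation}
The supremum runs over all input distributions, {\it with no power
constraint}. Thus $C(W)$ bounds the capacity at every launch power, and for a
linear fiber it is infinite. All logarithms are natural.

\section{The Model}

Let the absorption coefficient be $\alpha(\omega)=\alpha_0+\alpha_2\omega^2$,
where $\alpha_2>0$ and $\omega$ is measured from the center of the window. Any
flat distributed gain is included in $\alpha_0$, which may have either sign.
In the frame moving with the group velocity, the envelope $\Psi$ of the field
obeys
\begin{equation}
\frac{\partial\Psi}{\partial z}
+\frac{i\beta_2-\alpha_2}{2}\frac{\partial^2\Psi}{\partial t^2}
+\frac{\alpha_0}{2}\Psi=i\gamma|\Psi|^2\Psi+n(z,t),\qquad 0\le z\le d .
\label{eq:phys}
\end{equation}
Here $\gamma>0$, and $\beta_2<0$ as in standard fiber at $1.55\,\mu$m. The
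noise is circular Gaussian and independent of the input, with
$\E\,n(z,t)n^*(z',t')=N_0\delta(z-z')\delta(t-t')$. The same quadratic term is
used to describe closely spaced filters \cite{MMHL}.

We measure distance in units of $d$, time in units of
$t_d=(|\beta_2|d/2)^{1/2}$, and power in units of $1/(\gamma d)$. Then
(\ref{eq:phys}) becomes
\begin{equation}
u_z=(\nu+i)u_{tt}+F(u)+\sigma\xi,\qquad F(u)=i|u|^2u-\mu u,\qquad u(0)=x,
\label{eq:u}
\end{equation}
where $\xi$ is unit white noise, the fiber ends at $z=1$, and
\[
\nu=\alpha_2/|\beta_2|,\qquad \mu=\alpha_0d/2,\qquad
\sigma^2=\gamma d^2N_0/t_d .
\]
Throughout we assume $0<\nu\le1$, $0<\sigma\le1$ and $T\ge2$, and we put
\[
\Lambda=1/\nu+|\mu|+\log(1/\sigma).
\]
The symbol $\|\cdot\|$ denotes the $L^2$ norm in time. Constants implied by
$\lesssim$ and $O(\cdot)$ are absolute unless stated otherwise.

The linear propagator $S_z=\exp[z(\nu+i)\partial_t^2]$ is the convolution with
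$G_z(t)=[4\pi(\nu+i)z]^{-1/2}e^{-t^2/[4(\nu+i)z]}$. Gaussian integration over
the real line gives
\begin{equation}
\|G_z\|\le(\nu z)^{-1/4},\qquad
\|G_z'\|_{L^1}\le\nu^{-1}z^{-1/2},\qquad
\|G_z(\cdot+is)\|_{L^1}\le2\nu^{-1/2}\ \ \text{for }|s|\le\sqrt{\nu z}.
\label{eq:kernel}
\end{equation}

As in \cite{DD}, we write $u=w+Z$, where $Z$ solves (\ref{eq:u}) with $F=0$
and $x=0$. Summing over Fourier modes, we find
\[
\E|Z(z,t)-Z(z',t')|^2\lesssim\nu^{-1}\sigma^2
\left(|t-t'|+|z-z'|^{1/2}\right),\qquad z,z'\le1 .
\]
Hence $Z$ is continuous. On any rectangle $\Sigma=[0,1]\times[t_1-1,t_1+1]$
the Dudley and Borell inequalities \cite{AT} give
\begin{equation}
\Pr\Big\{\sup_\Sigma|Z|>s\Big\}\lesssim e^{-c_0\nu s^2},
\label{eq:Z}
\end{equation}
with an absolute $c_0>0$. The remainder solves
\[
w(z)=S_zx+\int_0^zS_{z-s}F\big(w(s)+Z(s)\big)\,ds .
\]
For each realization of the noise, Picard iteration gives a unique continuous
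solution up to a distance $z_*>0$, and $w$ is unbounded near $z_*$ if $z_*$ is
finite. For $0<z<z_*$, the derivative $w_t$ is continuous and $w_z,w_{tt}$ are
locally square integrable. This justifies the energy identities below.

\section{The Non-Perturbative Framework}

Our central result is that the fiber acts as a power limiter.

\begin{theorem}
\label{th:power}
There is an absolute constant $K_0$ with the following property. For every
$T\ge2$ and every continuous input $x$, the solution of (\ref{eq:u}) exists
almost surely on $0\le z\le1$. For all $A\ge(K_0\Lambda)^{200}$ and all $t$,
\begin{equation}
\Pr\{|u(z,t)|>2A\}\le\exp\left(-A^{1/200}/5\right),\qquad 1/A\le z\le1 .
\label{eq:tail}
\end{equation}
If $\sup|x|\le1$, this holds for all $0\le z\le1$.
\end{theorem}

The proof involves the following steps:
\begin{itemize}
\item showing that a strong wave almost never remains locally monochromatic,
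because the noise seeds its instability;
\item showing that a strong wave which is not locally monochromatic is quickly
absorbed, so that its amplitude is halved;
\item adding up the halving distances over all amplitudes.
\end{itemize}

Fix $R\ge K_0\Lambda$ and put $A=R^{200}$. We take $K_0$ large enough for $R$
to dominate all the absolute constants below. Note that $1/\nu$ and $|\mu|$
are at most $R$. Given a point $(z_0,t_0)$ with $0<z_0<z_*$, let
$c=w(z_0,t_0)$ and $a=|c|$. If $a>0$, define for any field $f$
\[
f^\sharp(\zeta,\tau)=c^{-1}e^{-i\zeta}f(z_0+\zeta/a^2,\ t_0+\tau/a).
\]
In these variables the monochromatic wave $c\,e^{ia^2(z-z_0)}$ equals $1$. We
call the point {\it quiet} if $R^{170}\le a\le R^{200}$, $z_0+R/a^2<z_*$, and
\begin{equation}
\int_0^R\sup_{|\tau|\le R^5}|u^\sharp(\zeta,\tau)-1|^2\,d\zeta\le R^{-7}.
\label{eq:quiet}
\end{equation}

\begin{lemma}
\label{le:quiet}
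For every input, a given point is quiet with probability at most $e^{-R/3}$.
\end{lemma}

This is proved in Appendix \ref{app:quiet}. Now fix $t_1$. Let ${\cal G}(R)$
be the event that $|Z|\le R^2$ on $\Sigma$ and that the quiet points of
$\Sigma$ have total area at most $A^{-3}$. The mean of this area is at most
$2e^{-R/3}$. By Markov's inequality and (\ref{eq:Z}), the event ${\cal G}(R)$
fails with probability at most $e^{-R/4}$.

\begin{lemma}
\label{le:half}
Suppose that ${\cal G}(R)$ holds. Let $0<z_2\le1$, $z_2<z_*$ and
$|t_2-t_1|\le3/4$, and assume that $z_2\ge1/A$ or $\sup|x|\le1$. If $|w|\le A$
on the box
\[
\max(0,z_2-1/A)\le z\le z_2,\qquad |t-t_2|\le A^{-1/2},
\]
then $|w(z_2,t_2)|\le A/2$.
\end{lemma}

This is proved in Appendix \ref{app:half}. The last step is a doubling
argument, of the kind used in \cite{PQS}.

\begin{IEEEproof}[Proof of Theorem \ref{th:power}]
Put $A_j=2^jA$. The events ${\cal G}(A_j^{1/200})$, $j\ge1$, all hold with
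probability at least $1-e^{-R/5}$. Assume that they do. Suppose that
$|w(z,t)|>A$ at a point with $|t-t_1|\le1/2$, $1/A\le z\le1$ and $z<z_*$.

By Lemma \ref{le:half} at the level $A_1$, the corresponding box contains a
point where $|w|>A_1$. Applying the lemma there at the level $A_2$ gives a
point where $|w|>A_2$, and so on. The $j$-th point lies at a distance of at
least $1/A_j$ from the input, and the total displacement in time is below
$\sum_jA_j^{-1/2}<1/4$. The construction therefore never stops. This makes $w$
unbounded on $[0,z]$, which contradicts its continuity. Hence $|w(z,t)|\le A$
and $|u(z,t)|\le2A$. If $\sup|x|\le1$, the condition $z\ge1/A$ is not needed.

Covering the period by $\lceil T\rceil$ unit intervals, we also obtain
$\Pr\{1/A<z_*\le1\}\le\lceil T\rceil e^{-R/5}$. Letting $A\to\infty$ shows
that $z_*>1$ almost surely.
\end{IEEEproof}

From now on let
\[
B=(K\Lambda)^{200},
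\]
with a sufficiently large absolute constant $K$. Summing (\ref{eq:tail}) over
the ranges $2^jB<|u|\le2^{j+1}B$ gives
\begin{equation}
\E\left[|u(z,t)|^6\,{\bf 1}_{|u(z,t)|>B}\right]\le e^{-K\Lambda/6}\le\sigma^2,
\qquad \E|u(z,t)|^2\le2B^2 .
\label{eq:moment}
\end{equation}
These bounds hold for every input distribution when $1/2\le z\le1$. They hold
for all $0\le z\le1$ when $\sup|x|\le1$.

\section{The Fiber Channel Capacity}

The power bound leads to the following two results, proved in Appendices
\ref{app:upper} and \ref{app:lower}.

\begin{theorem}
\label{th:upper}
For the channel (\ref{eq:u}) and every $0<W\le\infty$,
\[
C(W)\le\min(W,B^7)\,\log\frac{B^{17}}{\sigma^2}+4 .
\]
The bound remains true if only the receiver is band-limited. In particular,
$C(\infty)$ is finite.
\end{theorem}

\begin{theorem}
\label{th:lower}
There is a $\sigma_0=\sigma_0(\nu,\mu)>0$ such that, for $\sigma\le\sigma_0$
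and every finite $W$,
\[
C(W)\ge W\left[\log\frac1{\sigma^2}-4\pi^2\nu W^2-9\log B\right].
\]
This rate is attained by inputs with $\sup|x|\le1$.
\end{theorem}

Let $\sigma\to0$ with $\nu$, $\mu$ and $W$ fixed. Then
$\log B=O(\log\log\sigma^{-1})$, so the two bounds agree to the leading order.
Return for a moment to physical units, and let $P_N=N_0dW$ be the noise power
injected into the band. We obtain
\begin{equation}
C(W)=W\log\frac{1}{\gamma dP_N}
+O\left(\log\log\frac1{\gamma dP_N}\right),\qquad P_N\to0,
\label{eq:limit}
\end{equation}
where the implied constant depends on $W$ and on the fiber. To this accuracy,
the capacity at unlimited power is given by (\ref{eq:Shannon}) with $P_0$
replaced by $1/(\gamma d)$.

For unlimited bandwidth, we use $C(\infty)\ge C(W)$ and take
$W^2=\log(\sigma^{-2})/(12\pi^2\nu)$ in Theorem \ref{th:lower}. For small
$\sigma$ this gives
\begin{equation}
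c_1\left(\log\sigma^{-1}\right)^{3/2}\le C(\infty)\le
c_2\left(\log\sigma^{-1}\right)^{1401},
\label{eq:ultimate}
\end{equation}
with positive $c_1,c_2$ depending on $\nu$ and $\mu$. The total bit rate of
the fiber is thus polylogarithmic in the inverse noise strength.

The upper bounds also apply to a link of many spans, as long as its {\it last}
fiber obeys (\ref{eq:phys}). The earlier spans, amplifiers and regenerators
only prepare an input for that fiber. Suppose, as in \cite{NM}, that it is
followed by an amplifier of gain $e^{\alpha_0d}$, which adds flat Gaussian
noise of power $P_a$ in the band of the receiver. Since a Gaussian
distribution maximizes the entropy at a given power, (\ref{eq:moment}) gives,
in physical units,
\begin{equation}
C\le W\log\left(1+\frac{2B^2e^{\alpha_0d}}{\gamma d\,P_a}\right)
\label{eq:link}
\end{equation}
at every launch power. The distributed noise enters (\ref{eq:link}) only
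through $\log\log\sigma^{-1}$, so it may be far weaker than the noise of the
amplifiers.

\section{The Discussion and the Conclusions}

At second order in $\gamma$, leakage and signal-noise mixing give two separate
corrections to the capacity \cite{NM}. At high power they act together, and
Theorem \ref{th:power} needs both. Without the mixing, a monochromatic wave of
any power crosses the fiber with only the linear loss. Without the absorption
in the wings of the window, the Kerr term moves power between frequencies but
does not remove it. An ideal distributed brick-wall filter does not remove it
either \cite{GGK}. When both effects are present, a stronger wave is scattered
sooner, and to frequencies where it is absorbed faster. The transmitter cannot
precompensate for this, because the scattering is seeded by noise that is
added after the signal has been sent.

We have made no attempt to optimize the constants, and the bounds are not
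useful as numerical estimates. Heuristically, a monochromatic wave of power
$P$ survives for a distance of order $\log(\sigma^{-1})/(\gamma P)$. We
therefore expect that the true ceiling on the power contains only the first
power of the logarithm, and that the exponent $3/2$ in (\ref{eq:ultimate}) is
the correct one. We have not proved either statement.

The theorems concern Eq.~(\ref{eq:phys}), taken at all powers and frequencies.
Lemma \ref{le:quiet} uses the sign of the dispersion, and it uses noise at the
unstable frequencies, which grow with the power. Normal dispersion and
strictly band-limited or purely lumped noise would need other arguments.

In conclusion, a fiber with anomalous dispersion, distributed white noise and
a parabolic transparency window has a true nonlinear Shannon limit. For a
fixed bandwidth and weak noise the limit is given by (\ref{eq:limit}), and to
the leading order it is already reached at peak powers below $1/(\gamma d)$.

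\appendices

\section{The Instability of a Strong Wave}
\label{app:quiet}

In this Appendix we prove Lemma \ref{le:quiet}. Nothing is assumed about the
field outside the box in (\ref{eq:quiet}), so the estimates must be local.
Here and in Appendix \ref{app:half} we use the weight
$\chi(\tau)=\max(e^{-\kappa|\tau|}-e^{-R},0)$. It vanishes for
$|\tau|\ge R/\kappa$ and satisfies
\begin{equation}
\|\chi\|^2\le1/\kappa,\qquad\|\chi'\|^2\le\kappa,\qquad
|\chi'|\le\kappa(\chi+e^{-R}).
\label{eq:chi}
\end{equation}
For the present proof, $\kappa=R^{-4}$.

{\it Isolating one noise variable.} We condition on the noise up to $z_0$.
This fixes $c$ and $u(z_0,\cdot)$, and we may assume $R^{170}\le a\le R^{200}$.
On a circle of length $aT>2R^5$, the field $V=u^\sharp$ solves
\[
V_\zeta=(\nu+i)V_{\tau\tau}+i(|V|^2-1)V-\mu a^{-2}V+\epsilon\tilde\xi,
\qquad \epsilon=\sigma a^{-3/2}\ge\sigma R^{-300},
\]
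where $\tilde\xi$ is again unit white noise. Let $\phi$ be the indicator of
the square $0\le\zeta,\tau\le1$, and let $g={\rm Re}\iint\phi\,\tilde\xi$.
Then $g$ is Gaussian with variance $1/2$ and is independent of
$\tilde\xi-g\phi$. We fix the latter and regard $V$ as a function of $g$.

Suppose that two values $g_1>g_2$ both make the point quiet, with fields $V_1$
and $V_2$. Put $\eta=\epsilon(g_1-g_2)$ and
\[
\theta=\sqrt{1+\nu^2}-\nu,\qquad\text{so that}\quad
0.41<\theta<1,\quad 1-\theta^2=2\nu\theta .
\]
We shall show that
\begin{equation}
\eta\lesssim R^4e^{-\theta R}.
\label{eq:eta}
\end{equation}
All the quiet values of $g$ then lie in an interval of length
$O(\sigma^{-1}R^{304}e^{-\theta R})$. This is at most $e^{-R/3}$ because
$R\ge K_0\Lambda$, and the lemma follows. In proving (\ref{eq:eta}) we may
assume $\eta\ge e^{-R}$.

The difference $\delta=V_1-V_2=p+iq$ vanishes at $\zeta=0$ and solves
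\begin{equation}
p_\zeta=\nu p_{\tau\tau}-q_{\tau\tau}+{\rm Re}\,r+\eta\phi,\qquad
q_\zeta=\nu q_{\tau\tau}+p_{\tau\tau}+2p+{\rm Im}\,r ,
\label{eq:pq}
\end{equation}
where $r$ contains the term in $\mu$ and the error of linearizing at $V=1$.
Let $s(\zeta)=\max_j\sup_{|\tau|\le R^5}|V_j-1|$. For $|\tau|\le R^5$ we have
$|\delta|\le2s$ and $|r|\lesssim b|\delta|$, where $b=s+s^2+|\mu|a^{-2}$. By
(\ref{eq:quiet}),
\[
\int_0^Rs^2\,d\zeta\le2R^{-7},\qquad \int_0^Rb\,d\zeta\lesssim R^{-3}.
\]

{\it The difference grows at a rate of at most $\theta$.} Consider
\[
{\cal E}(\zeta)=\int\chi^2\left(p^2+\theta^2q^2+R^{-1}|\delta|^2\right)d\tau ,
\]
which is comparable to $\|\chi\delta\|^2$. Integrating (\ref{eq:pq}) by parts
and using $1-\theta^2=2\nu\theta$, we obtain
\begin{align*}
\tfrac12{\cal E}'={}&-\nu\|\chi(p_\tau-\theta q_\tau)\|^2
-\frac{\nu}{R}\|\chi\delta_\tau\|^2
+2\left(\theta^2+\frac1R\right)\int\chi^2pq\,d\tau\\
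&+O\left(\|\chi'\delta\|\,\|\chi\delta_\tau\|+b\,{\cal E}
+\eta\,{\cal E}^{1/2}{\bf 1}_{\zeta\le1}\right).
\end{align*}
We have $2\theta^2pq\le\theta(p^2+\theta^2q^2)$. The first error term is at
most $\frac{\nu}{2R}\|\chi\delta_\tau\|^2+O(R^2\|\chi'\delta\|^2)$, and
(\ref{eq:chi}) gives $R^2\|\chi'\delta\|^2\lesssim R^{-6}{\cal E}+e^{-2R}s^2$.
Therefore
\[
{\cal E}'+R^{-2}\|\chi\delta_\tau\|^2\le
\left[2\theta+O(R^{-1}+b+{\bf 1}_{\zeta\le1})\right]{\cal E}
+O\left(\eta^2{\bf 1}_{\zeta\le1}+e^{-2R}s^2\right).
\]
The correction to the rate $2\theta$ has a bounded integral over $[0,R]$.
Gronwall's inequality thus yields
\begin{equation}
\|\chi\delta(\zeta)\|\lesssim\eta e^{\theta\zeta},\qquad
\int_0^Re^{-2\theta\zeta}\|\chi\delta_\tau\|^2d\zeta\lesssim R^2\eta^2 .
\label{eq:growth}
\end{equation}

{\it One component grows at exactly this rate.} Let
$k^2=2\theta^2/(1+\theta^2)\le1$ and
\[
J(\zeta)=\int\chi^2(p+\theta q)\cos k\tau\,d\tau .
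\]
Note that $k^2(\nu+\theta)=\theta$ and $k^2(1-\nu\theta)=\theta^2$. Two
integrations by parts in (\ref{eq:pq}) then give
\[
J'=\theta J+\eta\int\chi^2\phi\cos k\tau\,d\tau
+O\Big(\|\chi'\|\big(\|\chi\delta\|+\|\chi\delta_\tau\|\big)
+b\,\|\chi\|\,\|\chi\delta\|\Big).
\]
We multiply by $e^{-\theta\zeta}$ and integrate up to any $\zeta\in[1,R]$. The
source contributes at least $\eta/4$. By (\ref{eq:chi}), (\ref{eq:growth}) and
the Cauchy--Schwarz inequality, the error contributes
\[
O\left(R^{-2}(R+R^{3/2})\eta+R^{-3}R^2\eta\right)=O(R^{-1/2}\eta).
\]
Hence $J(\zeta)\ge\eta e^{\theta\zeta}/8$ on $[1,R]$. On the other hand
$|J|\le4R^4s$, and $s\le1$ somewhere in $[R-1,R]$. This proves (\ref{eq:eta}).

\section{The Absorption of a Strong Wave}
\label{app:half}

In this Appendix we prove Lemma \ref{le:half}. Let
$U(\zeta,\tau)=A^{-1}w(z_2+\zeta/A^2,\,t_2+\tau/A)$. We use only the region
$-R^{117}\le\zeta\le0$, $|\tau|\le R^{60}$. For now we assume
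$A^2z_2>R^{117}$, so that this region lies inside the fiber. In it,
\[
U_\zeta=(\nu+i)U_{\tau\tau}+i|U|^2U+f,\qquad |U|\le1,\qquad |f|\le R^{-197},
\]
where $f$ collects the terms containing $Z$ or $\mu$. In these variables the
quiet points have area at most $1$.

{\it The energy balance.} Take the weight $\chi$ with $\kappa=R^{-59}$, and
put $M=\|\chi U\|^2\le R^{59}$ and $D=\|\chi U_\tau\|^2$. The Kerr term does
not change $M$. Integration by parts, Young's inequality and (\ref{eq:chi})
give
\[
M'+\nu D\le8\nu^{-1}\|\chi'U\|^2+2R^{-138}\le16R^{-117}M+R^{-137}.
\]
Consequently, for $-R^{117}\le\zeta'\le\zeta''\le0$,
\begin{equation}
M(\zeta'')+\frac1R\int_{\zeta'}^{\zeta''}D\,d\zeta\lesssim M(\zeta')+R^{-20}.
\label{eq:balance}
\end{equation}

{\it A point that is not quiet causes absorption.} Consider a point
$(\zeta_0,\tau_0)$ which is not quiet, with $-R^{117}\le\zeta_0\le-R^{61}$,
$|\tau_0|\le R^{60}/2$ and $\rho=|U(\zeta_0,\tau_0)|\ge R^{-30}$. Let
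$V=w^\sharp$ be the rescaled field at this point. On the box
$[0,R]\times[-R^5,R^5]$ of its own variables,
\[
V_\zeta=(\nu+i)V_{\tau\tau}+i(|V|^2-1)V+O(R^{-107}),\qquad
|V|\le1/\rho,\qquad V(0,0)=1 .
\]
With $\Gamma(\zeta)=\int_{|\tau|\le R^5}|V_\tau|^2d\tau$, we claim that
\begin{equation}
\Gamma(0)+\int_0^R\Gamma\,d\zeta>\rho R^{-18}.
\label{eq:claim}
\end{equation}

Suppose that this fails. The oscillation $\Delta(\zeta)$ of $V(\zeta,\cdot)$
on $|\tau|\le R^5$ satisfies $\Delta^2\le2R^5\Gamma$ and $\Delta\le2/\rho$.
Hence
\[
\Delta(0)+\int_0^R(\Gamma^{1/2}+\Delta+\Delta^3)\,d\zeta\lesssim R^{-6},\qquad
\int_0^R\Delta^2d\zeta\lesssim R^{-13}.
\]
The local mean $m=\int_{-1}^1(1-|\tau|)V\,d\tau$ is within $\Delta$ of $V$. As
long as $|m|\le2$, it solves
\[
m'=i(|m|^2-1)m+r,\qquad |r|\lesssim\Gamma^{1/2}+\Delta+\Delta^3+R^{-107}.
\]
Since $|m(0)-1|\le\Delta(0)$ and only $r$ changes $|m|$, we have
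$|m|=1+O(R^{-6})$ on all of $[0,R]$. Inserting this in the equation gives
$m=1+O(R^{-5})$. Moreover $|u^\sharp-V|=|Z|/a\le R^{-168}$. The integral in
(\ref{eq:quiet}) is therefore $O(R^{-9})$, and the point is quiet. This
contradiction proves (\ref{eq:claim}).

Let $\lambda=2^jR^{-30}$, $j\ge0$, be such that $\lambda\le\rho<2\lambda$, and
let ${\cal I}$ be the interval $|\tau-\tau_0|\le R^5/\lambda$. In terms of
$U$, the inequality (\ref{eq:claim}) implies
\begin{equation}
R^{-18}\lambda^4\le\int_{\cal I}|U_\tau(\zeta_0,\tau)|^2d\tau
+4\lambda^2\int_{\zeta_0}^{\zeta_0+R/\lambda^2}\!\!\int_{\cal I}
|U_\tau|^2d\tau\,d\zeta .
\label{eq:level}
\end{equation}

{\it The decay of the energy.} Let $L=R^{116}$ and
$[\zeta,\zeta+2L]\subset[-R^{117},0]$. We estimate
$\int_\zeta^{\zeta+L}M=\iint\chi^2|U|^2$ by dividing the points into classes.

The points with $|U|<R^{-30}$ contribute at most $L/R$. Those with
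$|\tau|>R^{60}/2$ contribute at most $LR^{60}e^{-R}$, and the quiet points
contribute at most $1$. Every other point satisfies (\ref{eq:level}), and
$\chi(\tau_0)\le2\chi(\tau)$ on ${\cal I}$ because $R^5/\lambda\le R^{35}$. We
multiply (\ref{eq:level}) by $\chi(\tau_0)^2$ and integrate over the points
with a given $\lambda$. By Fubini's theorem the right side becomes
$O(R^6/\lambda)\int_\zeta^{\zeta+2L}D$. These points therefore contribute
$O(R^{24}\lambda^{-3})\int_\zeta^{\zeta+2L}D$. Summing over $\lambda$, we
obtain
\[
\frac1L\int_\zeta^{\zeta+L}M\lesssim\frac1R+\frac{R^{114}}{L}
\int_\zeta^{\zeta+2L}D .
\]
Applying (\ref{eq:balance}) to both sides gives
\[
M(\zeta+2L)\lesssim\frac{1+M(\zeta)}{R}.
\]
We start from $M(-R^{117})\le R^{59}$ and use this sixty times, which is
possible since $120L\le R^{117}-1$. One more application of (\ref{eq:balance})
gives $M\lesssim1/R$ on $[-1,0]$.

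{\it From the energy to the amplitude.} Let
$\varphi(\tau)=\varphi_0(\kappa\tau)$, where $\varphi_0$ is smooth and
supported in $[-1,1]$, with $0\le\varphi_0\le1$ and $\varphi_0(0)=1$. Then
$\varphi\le3\chi$, and
\[
(\varphi U)_\zeta=(\nu+i)\left[(\varphi U)_{\tau\tau}-2(\varphi'U)_\tau
+\varphi''U\right]+\varphi\,(i|U|^2U+f).
\]
We apply Duhamel's formula on $[-1,0]$. The initial value and the cubic term
have $L^2$ norms $O(R^{-1/2})$, and for them we use the first bound in
(\ref{eq:kernel}). For the remaining terms we use the two $L^1$ bounds. The
result is
\[
|U(0,0)|\lesssim\nu^{-1/4}R^{-1/2}+\nu^{-1}(\kappa+R^{-197})
\lesssim R^{-1/4},
\]
so that $|U(0,0)|\le1/2$.

It remains to consider $A^2z_2\le R^{117}$. In this case $z_2<1/A$, so that
$\sup|x|\le1$ by assumption. At the input we then have $|U|\le1/A$ and
$M\le R^{59}/A^2$, and (\ref{eq:balance}) directly gives $M\lesssim1/R$. The
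last step is unchanged, except that we start from the input if it lies at
$\zeta>-1$. The initial value then contributes at most $2\nu^{-1/2}/A$.

\section{The Upper Bound on the Channel Capacity}
\label{app:upper}

In this Appendix we prove Theorem \ref{th:upper}. The idea is that the last
short piece of the fiber is close to a Gaussian channel. We write
$\|f\|_*^2=T^{-1}\E\|f\|^2$.

Let $h=B^{-10}$, $v=u(1-h)$ and $\hat v=v\min(1,B/|v|)$. By (\ref{eq:moment}),
$\|v-\hat v\|_*\le\sigma$. Let $u^0$ be the noise-free solution on $[1-h,1]$
which starts from $\hat v$.

{\it The noise-free solution.} Following the method of \cite{GK}, we construct
$u^0(1-h+s,t)$ among the functions that are holomorphic and bounded by $B^2$
in the strip $|{\rm Im}\,t|<\sqrt{\nu s}$. The term $|u|^2u$ is continued as
$u(t)^2\,[u(t^*)]^*$. By (\ref{eq:kernel}), $S_{s-s'}$ widens a strip by
$\sqrt{\nu(s-s')}\ge\sqrt{\nu s}-\sqrt{\nu s'}$, at the cost of a factor
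$2\nu^{-1/2}$. The linear term is thus at most $2\nu^{-1/2}B\le B^2/2$, and
the Duhamel term has Lipschitz constant at most $8\nu^{-1/2}hB^4<1/2$. The
Picard iteration therefore converges.

Put $m=u^0(1)+S_h(v-\hat v)$, which is a function of $v$. Since
$\sqrt{\nu h}>B^{-6}$, Parseval's identity on the lines
${\rm Im}\,t=\pm B^{-6}$ bounds the first term. For the second we use
$|\omega|B^{-6}-\nu h\omega^2\le1/4$. Together they give
\begin{equation}
\sum_\omega e^{2|\omega|/B^6}\,\E|m_\omega|^2\le5B^4T .
\label{eq:analytic}
\end{equation}

{\it The effect of the noise.} In a linear fiber, the noise added on $[1-h,1]$
would give the mode $\omega$ the variance
$s_\omega=\sigma^2\int_0^he^{-2\nu\omega^2s}ds$. We have
\[
s_\omega\ge\frac{\sigma^2}{B^{10}+2\omega^2},\qquad
\frac1T\sum_\omega s_\omega\le\sigma^2 .
\]
Since $|u^0|\le B^2$,
\[
|F(u)-F(u^0)|\le4B^4|u-u^0|+4|u|^3{\bf 1}_{|u|>B}.
\]
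By Duhamel's formula and (\ref{eq:moment}), the finite quantity
$X=\sup_{1-h\le z\le1}\|u-u^0\|_*$ satisfies
$X\le2\sigma+h(4B^4X+4\sigma)$. Hence $X\le3\sigma$, and
$\vartheta=[F(u)-F(u^0)]/\sigma$ obeys $\|\vartheta\|_*\le16B^4$.

{\it Comparison with a Gaussian channel.} The output can be written as
\[
y_\omega=m_\omega+\sigma\int_{1-h}^1e^{-(\nu+i)\omega^2(1-z)}
\,(db_\omega+\vartheta_\omega\,dz),
\]
where the $b_\omega$ are independent complex Brownian motions with unit
variance per unit length. We use a standard consequence of Girsanov's theorem
\cite{Lehec}: for an adapted drift $\vartheta$, the relative entropy
${\cal D}$ of the law of $b+\int\vartheta\,dz$ with respect to the law of $b$
is at most $\E\int|\vartheta|^2dz$.

Fix a finite set $\Omega$ of received frequencies. Let $P_v$ be the law of
$y_\Omega=(y_\omega)_{\omega\in\Omega}$ given $v$. Let $\tilde P_v$ be the
product of circular Gaussian laws with means $m_\omega$ and variances
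$s_\omega$. Relative entropy does not increase under a map, so
\[
\E\,{\cal D}(P_v\|\tilde P_v)\le256B^8hT\le T .
\]
Let $Q$ be a product of centered circular Gaussian laws with variances
$q_\omega$. The output depends on $x$ only through $v$, and therefore
\[
I(x;y_\Omega)\le\E\,{\cal D}(P_v\|Q)\le T+\sum_{\omega\in\Omega}
\E\left[\log\frac{q_\omega}{s_\omega}+\frac{|y_\omega|^2}{q_\omega}
-\frac{|y_\omega-m_\omega|^2}{s_\omega}\right].
\]
Recall from (\ref{eq:moment}) that $\sum\E|y_\omega|^2\le2B^2T$.

For $|\omega|\le B^7$ we choose $q_\omega=B^2$. These frequencies contribute
at most
\[
\left[\min(W,B^7)\,T+1\right]\log(B^{17}/\sigma^2)+2T .
\]
For $|\omega|>B^7$ we choose $q_\omega=s_\omega\ge\sigma^2/(3\omega^2)$. Each
term is then at most $2\E|y_\omega m_\omega|/s_\omega$. By (\ref{eq:analytic})
and the Cauchy--Schwarz inequality, their sum is
$O(B^{17}e^{-B}\sigma^{-2}T)$, which is less than $T$.

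These bounds do not depend on $\Omega$ or on the input, and $I(x;y)$ is the
supremum of $I(x;y_\Omega)$ over finite $\Omega$. Dividing by $T$ and letting
$T\to\infty$ proves the theorem.

\section{The Lower Bound on the Channel Capacity}
\label{app:lower}

In this Appendix we prove Theorem \ref{th:lower}. Implied constants may now
depend on $\nu$ and $\mu$, and $\sigma$ is so small that $B$ dominates them.
Put $\Theta=e^{-\pi^2\nu W^2}$ and $\varepsilon=\Theta/B^2$. Let ${\cal X}$ be
the compact set of band-limited inputs with $\sup|x|\le\varepsilon$.

{\it The input distribution.} We adapt Shannon's construction for a peak power
constraint \cite{Shannon}. The band contains $N=2J+1$ frequencies
$\omega_j=2\pi j/T$, $|j|\le J$. Let $X_0,\dots,X_{N-1}$ be independent and
uniform on the disc of radius $\varepsilon$, and set
\[
x(t)=\sum_{l=0}^{N-1}\frac{X_l}{N}\sum_{|j|\le J}f_j\,e^{i\omega_j(t-lT/N)},
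\qquad f_j=1-\frac{|j|}{J+1}.
\]
The inner sum is the nonnegative Fej\'er kernel, and the weights of the $X_l$
add up to $1$. Hence $x\in{\cal X}$. The Fourier coefficients of $x$ are
obtained from the $X_l$ by a unitary map, followed by multiplication by
$f_j\sqrt{T/N}$. Since $\prod_jf_j=[J!/(J+1)^J]^2\ge e^{-N}$, their
differential entropy is
\begin{equation}
H[x]\ge N\log\left(\pi e^{-2}\varepsilon^2T/N\right).
\label{eq:Hx}
\end{equation}

{\it The noise-free channel is invertible.} For $x\in{\cal X}$, Picard
iteration with (\ref{eq:kernel}) shows that the noise-free solution $u^x$
satisfies $|u^x|\lesssim\varepsilon$. In particular $|u^x|\le1/B$. Duhamel's
formula in $L^2$ then gives, for $x,x'\in{\cal X}$,
\[
\|u^x(1)-u^{x'}(1)-e^{-\mu}S_1(x-x')\|\lesssim\varepsilon^2\|x-x'\|.
\]
Within the band, $S_1$ multiplies each mode by a factor of modulus at least
$\Theta$. The in-band part $\Phi(x)$ of $u^x(1)$ therefore satisfies
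\begin{equation}
\|x-x'\|\lesssim\Theta^{-1}\|\Phi(x)-\Phi(x')\| .
\label{eq:invert}
\end{equation}

{\it The noise remains small.} The function $\psi=u-u^x-Z$ vanishes at $z=0$
and solves $\psi_z=(\nu+i)\psi_{tt}-\mu(\psi+Z)+iY$, where
\[
Y=|u|^2u-|u^x|^2u^x=|u|^2\psi+|u|^2Z+\left(|u|^2-|u^x|^2\right)u^x .
\]
Where $|u|>B$ we use $|Y|\le2|u|^3$. Elsewhere we note that the term
$|u|^2\psi$ drops out of ${\rm Re}(i\psi^*Y)$, and that the other two terms
are together at most $B^2|Z|+2|\psi+Z|$ in modulus. Thus
\[
\frac{d}{dz}\|\psi\|^2\lesssim\|\psi\|^2+B^4\|Z\|^2
+\int|u|^6{\bf 1}_{|u|>B}\,dt .
\]
Because $\sup|x|\le1$, the bound (\ref{eq:moment}) holds along the whole
fiber. With $\E|Z|^2\lesssim\sigma^2$, Gronwall's inequality gives
$\E\|y-\Phi(x)\|^2\lesssim B^4\sigma^2T$.

Let $\hat x\in{\cal X}$ minimize $\|y-\Phi(\hat x)\|$. By (\ref{eq:invert}),
$\E\|x-\hat x\|^2\lesssim\Theta^{-2}B^4\sigma^2T$. The conditional entropy
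obeys $H[x|y]\le N\log(\pi e\,\E\|x-\hat x\|^2/N)$. Subtracting this from
(\ref{eq:Hx}), and absorbing the constant into one factor of $B$, we obtain
\[
I(x;y)\ge N\log\frac{\Theta^4}{B^9\sigma^2}.
\]
Since $N/T\to W$, this proves Theorem \ref{th:lower}.

\begin{thebibliography}{99}
\bibitem{Shannon} C. E. Shannon, ``A mathematical theory of communication,''
{\it Bell Syst. Tech. J.}, vol. 27, pp. 379--423 and 623--656, 1948.
\bibitem{NM} E. Narimanov and P. Mitra, ``The channel capacity of a fiber
optics communication system: perturbation theory,'' arXiv:physics/0007033,
2000.
\bibitem{MS} P. P. Mitra and J. B. Stark, ``Nonlinear limits to the
information capacity of optical fibre communications,'' {\it Nature},
vol. 411, pp. 1027--1030, 2001.
\bibitem{Essiambre} R.-J. Essiambre, G. Kramer, P. J. Winzer, G. J. Foschini
and B. Goebel, ``Capacity limits of optical fiber networks,'' {\it J.
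Lightwave Technol.}, vol. 28, pp. 662--701, 2010.
\bibitem{SF} M. Secondini and E. Forestieri, ``Scope and limitations of the
nonlinear Shannon limit,'' {\it J. Lightwave Technol.}, vol. 35,
pp. 893--902, 2017.
\bibitem{KYK} G. Kramer, M. I. Yousefi and F. R. Kschischang, ``Upper bound on
the capacity of a cascade of nonlinear and noisy channels,''
arXiv:1503.07652, 2015.
\bibitem{Kramer} G. Kramer, ``Autocorrelation function for dispersion-free
fiber channels with distributed amplification,'' arXiv:1705.00454, 2017.
\bibitem{Yousefi} M. I. Yousefi, ``The asymptotic capacity of the optical
fiber,'' arXiv:1610.06458, 2016.
\bibitem{SY} M. Sefidgaran and M. Yousefi, ``Lower bound on the capacity of
the continuous-space SSFM model of optical fiber,'' arXiv:2011.11341, 2020.
\bibitem{Agrawal} G. P. Agrawal, {\it Nonlinear Fiber Optics}, 2nd ed.
Academic Press, 1995.
\bibitem{BS} C. S. Bretherton and E. A. Spiegel, ``Intermittency through
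modulational instability,'' {\it Phys. Lett. A}, vol. 96, pp. 152--156, 1983.
\bibitem{MW} A. Moinat and H. Weber, ``Local bounds for stochastic reaction
diffusion equations,'' arXiv:1808.10401, 2018.
\bibitem{HM} D. P. Herzog and J. C. Mattingly, ``Noise-induced stabilization
of planar flows I,'' {\it Electron. J. Probab.}, vol. 20, 2015.
\bibitem{MMHL} A. Mecozzi, J. D. Moores, H. A. Haus and Y. Lai, ``Soliton
transmission control,'' {\it Opt. Lett.}, vol. 16, pp. 1841--1843, 1991.
\bibitem{DD} G. Da Prato and A. Debussche, ``Two-dimensional Navier--Stokes
equations driven by a space-time white noise,'' {\it J. Funct. Anal.},
vol. 196, pp. 180--210, 2002.
\bibitem{AT} R. J. Adler and J. E. Taylor, {\it Random Fields and Geometry}.
Springer, 2007, Chs. 1--2.
\bibitem{PQS} P. Pol\'a\v{c}ik, P. Quittner and P. Souplet, ``Singularity and
decay estimates in superlinear problems via Liouville-type theorems, I,''
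{\it Duke Math. J.}, vol. 139, pp. 555--579, 2007.
\bibitem{GGK} J. Garc\'{\i}a, H. Ghozlan and G. Kramer, ``Energy conservation
in optical fibers with distributed brick-walls filters,'' arXiv:1707.05018,
2017.
\bibitem{GK} Z. Gruji\'c and I. Kukavica, ``Space analyticity for the
Navier--Stokes and related equations with initial data in $L^p$,'' {\it J.
Funct. Anal.}, vol. 152, pp. 447--466, 1998.
\bibitem{Lehec} J. Lehec, ``Representation formula for the entropy and
functional inequalities,'' {\it Ann. Inst. H. Poincar\'e Probab. Statist.},
vol. 49, pp. 885--899, 2013.
\end{thebibliography}

\end{document}
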